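# The Price of Switching Actions in Active Search for a Moving Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active sequential hypothesis testing (ASHT), a controller chooses which observation to take next. Vaidhiyan and Sundaresan showed that a cost for switching actions leaves the leading term of the optimal total cost unchanged. We show that this can fail when the scene is not static. We let each hypothesis carry a state, such as the position of a target, that varies arbitrarily with time. For finitely many hypotheses, actions and states, we determine the leading term for all observation laws and all switching costs, and we give a single-letter criterion for switching to be free. We then study search for a moving target among $K$ locations, at cost $g$ per switch and error probability $\alpha$. For small $g$ and a sensor without false alarms, sluggish sampling at an explicit positive rate is optimal up to an additive constant. For large $g$ and any sensor, ruling out the target costs about $\kappa_K(g/\log g)\log(1/\alpha)$. The constant $\kappa_K$ is combinatorial, does not depend on the sensor, and has order $K^2$.

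## I. Introduction

In active sequential hypothesis testing (ASHT), a controller decides what to observe at each instant and when it has seen enough. A receiver may listen to one frequency band at a time, or an eye may fixate one part of a scene. Retuning the receiver or moving the eye has a cost. Often the object of the search also moves: a transmitter hops between bands, or an intruder walks between rooms, and the controller has no model of this motion.

Chernoff [1] solved the problem with a static scene and free switching. His *Procedure A* draws each action from a mixture suited to the most likely hypothesis. Vaidhiyan and Sundaresan [2] added switching costs. Their *Sluggish Procedure A* redraws the action only with probability $\eta$, and as $\eta\downarrow0$ it recovers Chernoff's leading term. To first order, then, switching is free.

In this paper the observation law also depends on an unknown sequence of states. Mixing actions now has two purposes. It divides effort among the alternatives, which needs few switches. It also makes the controller's schedule hard to evade. A schedule with few switches has little entropy, so some state sequence fits it with a probability that is not exponentially small. The controller may therefore have to pay for switches at a positive rate.

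We propose a policy that works in blocks. It keeps one score against each alternative and balances these scores against the cost incurred. When switching is expensive, the schedules we use within a block have dwell times that are randomized on several nested time scales.

The static problem is studied further in [3], [4]. Prabhu et al. [5] extend sluggish sampling to composite hypotheses, Lambez and Cohen [6] treat anomaly search with switching costs, and Peng and Cheng [7] study terms below the leading one. Testing against varying states, without actions, is treated in [8], [9]. Closest to our model, Modak et al. [10] find Chernoff–Stein exponents for two arbitrarily varying channels and show that random inputs can beat deterministic ones. They do not charge for changes of input. Inspection and pursuit games [11], [12] charge for or restrict movement, but concern average payoff or capture time. To our knowledge, the leading term with both varying states and switching costs was not known, even for two locations.

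We borrow several tools. These are the duality between scores and relative entropy [9], [13], Blackwell's approachability argument [14], and a pilot stage as in [15]. The converse in Theorem 6 adapts Gray's deconvolution argument for Markov sources [16]. Randomizing over time scales against an arbitrary sequence appears, for prediction, in [17].

*Our contribution:*

1. We find the optimal growth rate of the total cost, and one policy attains it under all hypotheses (Theorem 4).
2. We characterize the models in which switching is free (Theorem 5).
3. We solve moving-target search without false alarms in closed form when switching is cheap (Theorem 6).
4. We find the asymptotic law of the cost when switching is expensive (Theorem 7). There, for $K\ge3$, sluggish sampling loses an unbounded factor (Proposition 9).

## II. The ASHT Abstraction with Varying States

We set out the model, give the general results, and then specialize to search. The longer proofs are in the Appendix.

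### A. The Model

#### 1) The model description

There are hypotheses $H_1,\dots,H_M$ and a set $\mathcal A=\{1,\dots,K\}$ of actions, with $M,K\ge2$. Hypothesis $H_i$ has a finite state set $\mathcal S_i$. Under $H_i$ with state sequence $s\in\mathcal S_i^\infty$, the observation $X_n$ has density $q_i^{A_n,s_n}$, given the past and the action $A_n$. The observation space is arbitrary.

The sequence $s$ is fixed and unknown. It may be chosen with knowledge of the policy, but not of the policy's coin tosses. The model of [2] is the case in which every $\mathcal S_i$ is a singleton.

A policy $\pi$ chooses actions adaptively and at random, stops after $\tau$ observations, and declares $\delta$. For $0<\alpha<1/2$, let
$$\Pi(\alpha)=\{\pi: P_{i,s}(\tau<\infty,\ \delta=i)\ge1-\alpha\ \text{ for all } i,s\}.$$

Write $\mathcal P(\mathcal S)$ for the set of distributions on $\mathcal S$. For $\mu\in\mathcal P(\mathcal S_i)$, put $q_i^{a,\mu}=\sum_s\mu(s)q_i^{a,s}$. Logarithms are natural, $1/\infty=0$ and $0\cdot\infty=0$.

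A *plan* $\sigma$ of length $m$ is a randomized adaptive rule for choosing $m$ actions. For $\mu\in\mathcal P(\mathcal S_i^m)$, let $P^\sigma_{i,\mu}$ be the law of $(A^m,X^m)$ when the states are drawn from $\mu$. Its density is a factor that depends only on $\sigma$, multiplied by
$$\Lambda_{i,\mu}(a^m,x^m)=\sum_{s^m}\mu(s^m)\prod_{t=1}^m q_i^{a_t,s_t}(x_t).$$

#### 2) Assumption

We assume the following throughout.

**(I)** For all $i\ne j$, $\mu\in\mathcal P(\mathcal S_i)$ and $\nu\in\mathcal P(\mathcal S_j)$, there is an action $a$ for which the distributions $q_i^{a,\mu}$ and $q_j^{a,\nu}$ differ.

If (I) fails, i.i.d. states make two hypotheses indistinguishable, and $\Pi(\alpha)$ is empty. We need no moment condition.

#### 3) Switching cost and total cost

A switch from $a$ to $a'$ costs $g(a,a')\in[0,\infty)$, with $g(a,a)=0$. Let $g_{\min}$ and $g_{\max}$ be the extreme values over $a\ne a'$. The cost of $n$ steps, and the worst-case expected cost under $H_i$, are
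$$C_n=n+\sum_{t<n}g(A_t,A_{t+1}),\qquad J_i(\pi)=\sup_sE_{i,s}[C_\tau].$$

#### 4) Asymptotics

We study $\inf_{\pi\in\Pi(\alpha)}J_i(\pi)$ as $\alpha\to0$, with $g$ fixed. Its growth is governed by
$$D_i^{(m)}=\inf_{\mu\in\mathcal P(\mathcal S_i^m)}\ \sup_\sigma\ \min_{j\ne i}\ \inf_{\nu\in\mathcal P(\mathcal S_j^m)}\frac{D(P^\sigma_{i,\mu}\Vert P^\sigma_{j,\nu})}{E^\sigma_{i,\mu}[C_m]},\qquad D_i(g)=\inf_{m\ge1}D_i^{(m)}. \tag{1}$$

### B. Results on the General Model

#### 1) The converse: a lower bound

**Proposition 1.** *For every $\pi\in\Pi(\alpha)$, every $i$ and every $m$,*
$$J_i(\pi)\ge\frac{(1-2\alpha)\log\frac{1-\alpha}{\alpha}}{D_i^{(m)}}-m .$$

*Proof.* Assume $J_i(\pi)<\infty$ and fix $\mu\in\mathcal P(\mathcal S_i^m)$. Let $P$ be the law under $H_i$ when successive blocks of $m$ states are drawn independently from $\mu$. Complete the last block by repeating the last action, and let $B=\lceil\tau/m\rceil$ be the number of blocks. Then $0<E[B]<\infty$.

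Define a plan $\sigma$ as follows. Draw $b$ with probability $P(B\ge b)/E[B]$. Simulate the history before block $b$ under $P(\cdot\mid B\ge b)$. Then act for $m$ steps as the completed policy would after that history. The states of a block are independent of its past, so every nonnegative function $h$ of a block satisfies
$$E\sum_{b\le B}h(\text{block } b)=E[B]\,E^\sigma_{i,\mu}[h]. \tag{2}$$
Taking $h=C_m$ gives $E[B]\,E^\sigma_{i,\mu}[C_m]\le J_i(\pi)+m$.

Now fix $j\ne i$ and $\nu$. Let $Q$ be the law under $H_j$ with independent blocks drawn from $\nu$. The log-likelihood ratio of the whole record is the sum of $\log(\Lambda_{i,\mu}/\Lambda_{j,\nu})$ over its blocks. The negative part of this function has mean at most 1 under any plan. Applying (2) to the positive and negative parts gives
$$E[B]\,D(P^\sigma_{i,\mu}\Vert P^\sigma_{j,\nu})=D(P\Vert Q)\ge(1-2\alpha)\log\tfrac{1-\alpha}{\alpha}.$$
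The inequality is data processing for the event $\{\delta=i\}$. Divide by the bound on the cost. Since $\sigma$ does not depend on $(j,\nu)$, and $\mu$ is arbitrary, the result follows. ∎

#### 2) Achievability: balancing scores against cost

A *score against $H_j$* for a plan $\sigma$ is a bounded function $f(A^m,X^m)$ with $E^\sigma_{j,s}[e^f]\le1$ for every $s\in\mathcal S_j^m$. An *item* for $H_i$ is a plan together with a score $f_j$ against each $H_j$, $j\ne i$. We charge a block $C_m+g_{\max}$, which also pays for the switch into it.

Fix $m$ and numbers $\rho_i$ such that
$$0<\rho_i<\frac{D_i^{(m)}}{1+g_{\max}/m},\qquad i=1,\dots,M. \tag{3}$$

**Lemma 2.** *For each $i$ there is a finite list of items with the following property. For every vector $w=(w_j)_{j\ne i}\ge0$, some mixture of the listed items satisfies*
$$\sum_{j\ne i}w_j\,E_{i,s}\big[f_j-\rho_i(C_m+g_{\max})\big]\ge0\quad\text{for all } s\in\mathcal S_i^m. \tag{4}$$

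The proof is in Appendix B. The lemma gives a procedure for confirming one hypothesis.

> *Verifier for $H_i$ with threshold $L$.* Let $Z_j$ be the sum of the scores against $H_j$ so far, and let $Z_0$ be the sum of the charges. In each block:
>
> - Set $w_j=(\rho_iZ_0-Z_j)^+$ and draw an item from the mixture in Lemma 2.
> - Run its plan and update the sums.
> - Stop if $Z_j\ge\log L$ for all $j\ne i$.

> *Policy $\pi(L)$.*
>
> - Run the $M$ verifiers in rotation, one block at a time, with threshold $(\log L)^3$. Let $\theta$ be the index of the first to stop.
> - Run a fresh verifier for $H_\theta$ with threshold $L$, for at most $(\log L)^2$ blocks. If it stops, declare $\theta$.
> - Otherwise, run $M$ fresh verifiers in rotation with threshold $L$, and declare the index of the first to stop.

**Proposition 3.** *Under (3), the policy $\pi(L)$ with $L=2M/\alpha$ belongs to $\Pi(\alpha)$. For every $i$,*
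$$J_i(\pi(L))\le\frac{\log L}{\rho_i}+O\big(\sqrt{\log L}\big).$$

The proof is in Appendix B.

#### 3) Asymptotic optimality

**Theorem 4.** *For every $i$ we have $D_i(g)>0$, and for every $m$,*
$$\frac{D_i^{(m)}}{1+g_{\max}/m}\le D_i(g)\le D_i^{(m)}. \tag{5}$$
*There are policies $\pi_\alpha\in\Pi(\alpha)$ such that, for all $i$ simultaneously,*
$$\lim_{\alpha\to0}\ \inf_{\pi\in\Pi(\alpha)}\frac{J_i(\pi)}{\log(1/\alpha)}=\lim_{\alpha\to0}\frac{J_i(\pi_\alpha)}{\log(1/\alpha)}=\frac1{D_i(g)} .$$

*Proof.* The map $(\mu,\nu)\mapsto\sum_aD(q_i^{a,\mu}\Vert q_j^{a,\nu})$ is lower semicontinuous on a compact set, and it is positive by (I). A uniformly drawn action therefore shows that $D_i^{(1)}>0$. So (3) can be met with $m=1$.

Whenever (3) holds, Propositions 1 and 3 give $\rho_i\le D_i^{(m')}$ for every $m'$. Hence $D_i(g)>0$, and (3) can be met for every $m$. Letting $\rho_i$ increase to its bound in (3) proves (5).

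Finally, let $m\to\infty$ and $\rho_i\uparrow D_i(g)$ sufficiently slowly as $\alpha\to0$. Proposition 3 supplies $\pi_\alpha$, and Proposition 1 supplies the matching lower bound. ∎

In particular $D_i^{(m)}\to D_i(g)$, with relative error at most $g_{\max}/m$.

#### 4) When switching is free

For $\mu\in\mathcal P(\mathcal S_i)$, $\lambda\in\mathcal P(\mathcal A)$ and $\nu\in\mathcal P(\mathcal S_j)$, define
$$\overline D_i=\inf_\mu\sup_\lambda\min_{j\ne i}\ \inf_\nu\sum_a\lambda(a)D(q_i^{a,\mu}\Vert q_j^{a,\nu}),$$
$$\underline D_i=\inf_\mu\sup_\lambda\min_{j\ne i}\ \sum_a\lambda(a)\inf_\nu D(q_i^{a,\mu}\Vert q_j^{a,\nu}).$$
In $\underline D_i$, the alternative's state is allowed to depend on the current action.

**Theorem 5.** *We have $\underline D_i\le D_i(g)\le D_i(0)=\overline D_i$. If $\underline D_i<\infty$, then $D_i(g)<\infty$ and*
$$D_i(g)\le\underline D_i+\log\big(1+(K-1)e^{-g_{\min}D_i(g)}\big). \tag{6}$$
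*Thus $D_i(g)\to\underline D_i$ as $g_{\min}\to\infty$, and*
$$D_i(g)=D_i(0)\ \text{ for every } g\quad\Longleftrightarrow\quad\underline D_i=\overline D_i .$$
*If $\mathcal S_i$ is a singleton and $\underline D_i<\overline D_i$, then $D_i(g)<D_i(0)$ whenever $g_{\min}>0$.*

The proof is in Appendix C. In the model of [2], both $\underline D_i$ and $\overline D_i$ equal Chernoff's constant, and we recover the growth rate found there.

### C. Results on the Search Problem

Now let the actions be locations, and let every switch cost the same number $g>0$. Fix two distinct distributions $p$ and $q$.

- Under $H_1$ there is no target, and $X_n\sim p$.
- Under $H_2$ a target follows an arbitrary trajectory $s\in\mathcal A^\infty$. Then $X_n\sim q$ if $A_n=s_n$, and $X_n\sim p$ otherwise.

Assumption (I) holds. By Theorem 5, switching is free under $H_2$, since its only alternative has a single state. It is not free under $H_1$, since $\underline D_1=0$. We therefore study $J_1$, the cost of ruling out the target.

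By *sluggish sampling* we mean the action process of [2] with the uniform mixture. The first action is uniform. At each later step the action is redrawn uniformly with probability $\eta\in(0,1]$, independently of the past.

#### 1) Cheap switching

Consider a sensor without false alarms: $p$ is the point mass at 0, and $q$ is Bernoulli$(d)$ with $0<d<1$. Let $\rho$ be the positive root of the first equation below, and define $y$ and $\eta$ from it:
$$(K-d)e^{\rho}=1+(K-1)e^{-\rho g},\qquad y=e^{-\rho g},\qquad\eta=\frac{Ky}{1+(K-1)y}. \tag{7}$$

> *Policy Sluggish Search.* Use sluggish sampling with the $\eta$ in (7). At time $n$:
>
> - If $X_n=1$, declare $H_2$.
> - Otherwise, if $\rho\,C_n\ge\log(1/\alpha)$, declare $H_1$.

**Theorem 6.** *Sluggish Search belongs to $\Pi(\alpha)$ and costs at most $\rho^{-1}\log(1/\alpha)+1+g$. Suppose that*
$$\sqrt{1-\eta}\le\frac d{2K-d},\qquad\text{or that } K=2\text{ and }4\sqrt{(1-\eta)(1-d)}\le\eta d. \tag{8}$$
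*Then $D_1(g)=\rho$, and*
$$\inf_{\pi\in\Pi(\alpha)}J_1(\pi)=\frac{\log(1/\alpha)}\rho+O(1).$$
*Condition (8) holds for every $K$ when $g\le2d/9$.*

The proof is in Appendix D. For $K=2$, the second condition in (8) is Gray's critical-distortion condition [16]. It covers $g\le1.5$ when $d=0.9$, and $g\le9.4$ when $d=0.99$.

#### 2) Expensive switching

We describe schedules by bracketed words called *patterns*. They are built by three rules.

- A single location is a pattern. A letter introduced by this rule is an *atom*.
- The concatenation of two patterns is a pattern.
- If $W$ is a pattern and $a,b$ are locations, then $[a\,W\,b]$ is a pattern. It is called a *link*, with *flanks* $a$ and $b$.

A link stands for a long stay at $a$, a brief execution of $W$ at a random moment, and a long stay at $b$.

Let $r(W)$ be the nesting depth of the brackets. Let $N(W)$ be the number of adjacent pairs of unequal letters when brackets are ignored.

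A set $\mathcal B$ of links of $W$ is a *cover* if every atom has a *refuge*. A refuge is a location that differs from the atom and from the flanks of all links outside $\mathcal B$ that enclose the atom. Let $V(W)$ be the least size of a cover. Informally, it counts the random moments that a target must guess in order to escape. Define
$$\kappa_K=\inf_{W:\,V(W)>0}\frac{r(W)\,N(W)}{V(W)}. \tag{9}$$

**Theorem 7.** *In the search problem, for every $p\ne q$,*
$$\frac1{D_1(g)}=(\kappa_K+o(1))\,\frac g{\log g}\qquad\text{as } g\to\infty .$$
*More generally, consider any model with $K$ actions and cost $g$ per switch in which $\mathcal S_i$ is a singleton and $\underline D_i=0$. Then*
$$(1-o(1))\frac g{\log g}\le\frac1{D_i(g)}\le(\kappa_K+o(1))\frac g{\log g}.$$

The proof is in Appendix E. A sweep of all locations takes only $K-1$ switches, yet the constant is quadratic in $K$.

**Proposition 8.** *We have*
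$$\max\Big\{K-1,\ \tfrac12\lfloor K^2/4\rfloor\Big\}\le\kappa_K\le(K-1)\lfloor K/2\rfloor .$$
*In particular $\kappa_2=1$ and $\kappa_3=2$, and the two bounds always differ by a factor less than 4.*

*Proof.* Put $r=\lfloor K/2\rfloor$. Take the atom $\lceil K/2\rceil$ inside $r$ nested links, where the $l$-th link from the outside has flanks $l$ and $K+1-l$. For $K=5$ this is $[1\,[2\;3\;4]\,5]$. This pattern has $N=K-1$, and the empty set is not a cover. The upper bound follows.

For the lower bound, take any pattern with parameters $r,N,V$, and fix $1\le n\le K-1$. Its letters form $N+1$ runs. Cut them at $\lfloor N/n\rfloor$ boundaries into groups of at most $n$ runs. Each group omits at least $K-n$ locations. Give all atoms of a group one omitted location as their refuge.

A link must be put in the cover only if it encloses an atom of some group and has that group's refuge as a flank. Such a flank lies outside the group. It is therefore the left flank of a link straddling the group's left boundary, or the right flank of a link straddling its right boundary. At most $r$ links straddle any boundary. Hence $V\le rN/n$, and $n=K-1$ gives $\kappa_K\ge K-1$.

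Now choose each group's refuge to be the omitted location that occurs least often among the flanks just described. Summed over all groups, there are at most $2rN/n$ such flanks. Hence
$$V\le\frac{2rN}{n(K-n)}.$$
Take $n=\lfloor K/2\rfloor$. ∎

With three or more locations, sluggish sampling cannot gain the factor $\log g$.

**Proposition 9.** *Let $K\ge3$ and $p\ne q$. Suppose $\pi_\alpha\in\Pi(\alpha)$ uses sluggish sampling, with any $\eta=\eta(\alpha)$ and any stopping and decision rules. Then*
$$\liminf_{\alpha\to0}\frac{J_1(\pi_\alpha)}{\log(1/\alpha)}\ge\frac{(K-1)\,g}{K(2+\log K)} .$$

The proof is in Appendix F.

### D. Discussion on the Scope of the Results

Our guarantees hold for every fixed state sequence. They therefore hold for every random motion that is independent of the controller's coins and the observation noise. A target that watches the controller and reacts within a block is not covered.

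Formula (1) is multi-letter, with the explicit error bound (5). For the search problem we have a closed form only under (8). We also do not know whether $\kappa_K=(K-1)\lfloor K/2\rfloor$ when $K\ge4$.

## III. Conclusion

We determined the growth rate of the optimal cost in ASHT with switching costs and arbitrarily varying states. Switching is free at every price exactly when an alternative gains nothing, in the sense of Theorem 5, from knowing the current action. In search for a moving target, sluggish sampling at a fixed positive rate is optimal when switches are cheap and there are no false alarms. When switches are expensive, nested random schedules attain the optimal law $\kappa_K\,g/\log g$ for every sensor.

## Appendix

### A. Properties of scores and likelihood ratios

**Lemma 10.** *For probability measures $P,Q_1,\dots,Q_n$,*
$$\inf_{Q\in\operatorname{conv}\{Q_l\}}D(P\Vert Q)=\sup\{E_Pf:\ f\text{ bounded},\ E_{Q_l}e^f\le1\text{ for all } l\}.$$

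*Proof.* The standard variational formula is $D(P\Vert Q)=\sup_f(E_Pf-E_Qe^f+1)$, over bounded measurable $f$. It gives "$\ge$" at once.

The expression in this formula is concave and continuous in $f$ for the supremum norm. It is affine in the mixing weights of $Q$, which range over a compact simplex. By Sion's minimax theorem [18], the left side of the lemma equals $\sup_f(E_Pf-z_f+1)$, where $z_f=\max_lE_{Q_l}e^f$. The function $f-\log z_f$ is feasible on the right side, and $\log z_f\le z_f-1$. This gives "$\le$". ∎

A trajectory $s$ *avoids* a schedule $a^n$ if $s_t\ne a_t$ for all $t\le n$. In the search problem, such a trajectory has the same likelihood as $H_1$. Thus, for any law $\nu$ on trajectories,
$$\frac{\Lambda_{2,\nu}}{\Lambda_1}(a^n,x^n)\ge\nu(s\text{ avoids } a^n). \tag{10}$$

**Lemma 11.** *In the search problem, let $\pi\in\Pi(\alpha)$ have $J_1(\pi)<\infty$. Let $G\in(0,1]$ be a random variable such that $G\le\Lambda_{2,\nu}/\Lambda_1$ at time $\tau$. Then*
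$$E_1[-\log G]\ge(1-\alpha)\log\tfrac{1-\alpha}\alpha .$$

*Proof.* Let $z=P_1(\delta=1)\ge1-\alpha$. A change of measure and Jensen's inequality give
$$\alpha\ge E_1[G;\ \delta=1]\ge z\exp\big(E_1[\log G\mid\delta=1]\big).$$
Since $-\log G\ge0$, we get $E_1[-\log G]\ge z\log(z/\alpha)$, and the claim follows. ∎

### B. Proofs of Lemma 2 and Proposition 3: Achievability

*Proof of Lemma 2.* Note that $C_m+g_{\max}\le(1+g_{\max}/m)C_m$. By (1), (3) and Lemma 10, for each $\mu\in\mathcal P(\mathcal S_i^m)$ there is an item with
$$E^\sigma_{i,\mu}[f_j-\rho_i(C_m+g_{\max})]>0\quad\text{for all } j\ne i.$$
These expectations are linear in $\mu$, so the item also works near $\mu$. By compactness, a finite list contains a suitable item for every $\mu$.

Given $w\ge0$, consider the finite game in which one player picks an item, the other picks $s$, and the payoff is the left side of (4). Every mixture $\mu$ has a reply with nonnegative payoff. The minimax theorem gives the required mixture of items. ∎

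*Proof of Proposition 3.* We first analyse the verifier for $H_i$.

Under $H_j$ with $j\ne i$, the process $e^{Z_j}$ is a nonnegative supermartingale starting at 1. By the maximal inequality, the verifier stops with probability at most $1/L$.

Under $H_i$, let $Y=(\rho_iZ_0-Z_j)_{j\ne i}$, and let $\Delta$ be its increment over a block. Choose a constant $c$ that bounds $\Vert\Delta\Vert$ and all the scores. We have
$$\Vert(Y+\Delta)^+\Vert^2\le\Vert Y^++\Delta\Vert^2\le\Vert Y^+\Vert^2+2\langle Y^+,\Delta\rangle+c^2 .$$
By (4), the middle term has nonpositive conditional mean.

Consider the verifier when it stops or after $n$ blocks, whichever is earlier, and let $x=E[Z_0]$ at that time. Each block is charged at least 1, so $E\Vert Y^+\Vert^2\le c^2x$. At that time we also have $\min_{j\ne i}Z_j\le\log L+c$. Therefore
$$\rho_ix\le\log L+c+c\sqrt x .$$
Letting $n\to\infty$, the expected charge is at most $\rho_i^{-1}\log L+O(\sqrt{\log L})$, uniformly in $s$.

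Both arguments use only that the next $m$ states are fixed given the past. They remain valid when the verifier starts at a random time or is interleaved with others.

Now consider $\pi(L)$ under $H_i$. It stops almost surely. An error requires one of at most $2(M-1)$ wrong verifiers with threshold $L$ to stop, which has probability at most $\alpha$.

The first stage has expected cost $O(\log\log L)$, and $P(\theta\ne i)\le M(\log L)^{-3}$. The second stage therefore contributes at most $\rho_i^{-1}\log L+O(\sqrt{\log L})$ on $\{\theta=i\}$, and $o(1)$ on $\{\theta\ne i\}$. By Markov's inequality, the third stage is reached with probability $O(1/\log L)$. Its conditional expected cost is $O(\log L)$, so it contributes $O(1)$. ∎

### C. Proof of Theorem 5

We have $D_i^{(1)}=\overline D_i$. So (5) gives $D_i(g)\le\overline D_i$, with equality when $g=0$.

*The lower bound.* Given $\mu\in\mathcal P(\mathcal S_i^m)$, let $\bar\mu$ be the average of its $m$ marginals. Use the plan that draws one action from $\lambda$ and holds it, so that $C_m=m$. Fix $j\ne i$, and take bounded functions $f_a$ with $\int q_j^{a,s}e^{f_a}\le1$ for all $a$ and $s$. Then $\sum_tf_{A_1}(X_t)$ is a score against $H_j$, with mean $m\sum_a\lambda(a)\int q_i^{a,\bar\mu}f_a$. Applying Lemma 10 to the block and to each action gives
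$$\inf_\nu D(P^\sigma_{i,\mu}\Vert P^\sigma_{j,\nu})\ge m\sum_a\lambda(a)\inf_\nu D(q_i^{a,\bar\mu}\Vert q_j^{a,\nu}).$$
Hence $D_i^{(m)}\ge\underline D_i$ for every $m$.

*Inequality (6).* Let $N(a^m)$ be the number of switches in $a^m$. For $0<y\le1$, define a Markov law on schedules by
$$\Gamma_y(a^m)=\frac{y^{N(a^m)}}{K\,(1+(K-1)y)^{m-1}}. \tag{11}$$

Fix $\mu\in\mathcal P(\mathcal S_i)$ for which the supremum over $\lambda$ in $\underline D_i$ is finite, and call that supremum $\underline D_i(\mu)$. Let $\nu_{j,a}$ minimize $D(q_i^{a,\mu}\Vert q_j^{a,\nu})$ over $\nu$.

Let the alternative guess the schedule: draw $b^m$ from $\Gamma_y$, and then draw the states $s_t\sim\nu_{j,b_t}$ independently. For the resulting law $\nu$,
$$\Lambda_{j,\nu}(a^m,x^m)\ge\Gamma_y(a^m)\prod_tq_j^{a_t,\nu_{j,a_t}}(x_t).$$
Take any plan, let the true states be i.i.d. with law $\mu$, and let $\lambda$ be the vector of expected action frequencies. Choosing the $j$ that attains the minimum for this $\lambda$, we get
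$$\min_{j\ne i}\inf_\nu D(P^\sigma_{i,\mu^{\otimes m}}\Vert P^\sigma_{j,\nu})\le\log K+m\big[\underline D_i(\mu)+\log(1+(K-1)y)\big]+E[N]\log\tfrac1y. \tag{12}$$

Let $\rho$ be the unique root of $\rho=\underline D_i(\mu)+\log(1+(K-1)e^{-\rho g_{\min}})$, and put $y=e^{-\rho g_{\min}}$. The right side of (12) is then at most $\log K+\rho E[C_m]$. Letting $m\to\infty$ gives $D_i(g)\le\rho$. The logarithmic term is nonincreasing in $\rho$, so (6) holds with $\underline D_i(\mu)$ in place of $\underline D_i$. Now take the infimum over $\mu$.

The limit as $g_{\min}\to\infty$ and the equivalence follow from (6) and the lower bound. If $\underline D_i=\infty$, they follow from the lower bound alone.

*Strict inequality.* Let $\mathcal S_i$ be a singleton and $\underline D_i<\overline D_i$. By (6) with $g=0$, $\overline D_i$ is finite. Choose $y$, and then $\varepsilon>0$, so that
$$D':=\underline D_i+\log(1+(K-1)y)+\varepsilon\log(1/y)<\overline D_i .$$
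For a plan with $E[N]\le\varepsilon m$, inequality (12) bounds the minimized ratio in (1) by $D'+(\log K)/m$. For any other plan, i.i.d. alternative states bound the minimized numerator by $m\overline D_i$, so the ratio is at most $\overline D_i/(1+\varepsilon g_{\min})$. Both bounds are below $\overline D_i$ for large $m$. ∎

### D. Proof of Theorem 6

Put $k=K-d>1$. Sluggish sampling with the $\eta$ in (7) has the law $\Gamma_y$ in (11). By (7),
$$k^n\Gamma_y(a^n)=\frac{1+(K-1)y}K\,e^{-\rho C_n}\in\Big[\tfrac1Ke^{-\rho C_n},\ e^{-\rho C_n}\Big]. \tag{13}$$
Given a schedule and a trajectory, the probability of no detection is
$$G_s(a^n)=\prod_{t\le n}\big(1-d\,\mathbf 1\{a_t=s_t\}\big).$$

*Achievability.* The function $G_s/k^n$ is a product probability law on schedules. Hence $G_s(A^n)/(k^n\Gamma_y(A^n))$ is a mean-one martingale under $\Gamma_y$. Stop it at the first $n$ with $\rho C_n\ge\log(1/\alpha)$, which is a bounded stopping time. By (13), the denominator is then at most $\alpha$. So the miss probability $E[G_s]$ is at most $\alpha$. There are no false alarms, and the last step adds at most $1+g$ to the cost.

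*Converse.* We construct a law $\nu$ on trajectories such that
$$\sum_{s^n}\nu(s^n)G_s(a^n)=k^n\Gamma_y(a^n)\quad\text{for all } n\text{ and } a^n. \tag{14}$$
Given such a law, (13) lets us apply Lemma 11 with $G=e^{-\rho C_\tau}/K$. This yields
$$\rho J_1(\pi)\ge(1-\alpha)\log\tfrac{1-\alpha}\alpha-\log K=\log(1/\alpha)-O(1),$$
as required. Theorem 4 then identifies $D_1(g)=\rho$.

Let $U(s,b)=(1-k\mathbf 1\{s=b\})/d$. Direct computation gives
$$\sum_sU(s,b)=1,\qquad\sum_sU(s,b)\big(1-d\,\mathbf 1\{s=a\}\big)=k\,\mathbf 1\{a=b\}.$$
So the formula $\nu(s^n)=\sum_{b^n}\Gamma_y(b^n)\prod_tU(s_t,b_t)$ defines consistent signed measures of total mass one that satisfy (14). It remains to show that they are positive.

Fix a trajectory. As long as $\nu(s^{t-1})>0$, define
$$\phi_t(a)=\frac1{\nu(s^{t-1})}\sum_{b^t:\,b_t=a}\Gamma_y(b^t)\prod_{l<t}U(s_l,b_l).$$
The entries of $\phi_t$ sum to one but may be negative. We have $\phi_1\equiv1/K$ and
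$$\frac{\nu(s^t)}{\nu(s^{t-1})}=\frac{1-k\phi_t(s_t)}d,\qquad\phi_{t+1}(a)=\frac\eta K+(1-\eta)\,\frac{\phi_t(a)\,(1-k\mathbf 1\{a=s_t\})}{1-k\phi_t(s_t)}. \tag{15}$$
It suffices to find $u\in[1/K,1/k)$ such that (15) preserves the bound $\max_a\phi_t(a)\le u$.

Assume this bound at time $t$, and consider the last fraction in (15). For $a=s_t$ it is less than 1. For $a\ne s_t$ it is at most $u/(1-ku)$, a number that exceeds 1. So it is enough that
$$\frac\eta K+(1-\eta)\frac u{1-ku}\le u .$$
Choose $u$ by $1-ku=\sqrt{1-\eta}$. The inequality becomes $(K+k)\sqrt{1-\eta}\le d$, which is the first condition in (8). That condition also gives $u\ge1/K$.

For $K=2$ and $a\ne s_t$, the fraction equals $(1-\phi_t(s_t))/(1-k\phi_t(s_t))$, which increases with $\phi_t(s_t)$. It is therefore at most $(1-u)/(1-ku)$, which again exceeds 1. So it is enough that
$$\frac\eta2+(1-\eta)\frac{1-u}{1-ku}\le u .$$
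Choose $u$ by $1-ku=\sqrt{(1-\eta)(1-d)}$. The inequality becomes the second condition in (8), which also gives $u\ge1/2$.

*The range $g\le2d/9$.* From (7) we have $e^{-\rho}\ge k/K$, and so
$$1-\eta=\frac{(1-y)e^{-\rho}}k\le\frac{g\rho e^{-\rho}}k\le\frac{g(1-e^{-\rho})}k\le\frac{gd}{Kk}.$$
Since $1/2\le k/K\le1$, we have $Kk\ge\frac29(K+k)^2$. Thus $g\le2d/9$ implies the first condition in (8). ∎

### E. Proof of Theorem 7

We prove one combinatorial lemma for the searcher and one for the target.

**Lemma 12.** *For each pattern $W$ there is a constant $c$ with the following property. For every integer $R\ge2$ there is a random schedule, of fixed length at most $cR^{r(W)}$, that any given trajectory avoids with probability at most $cR^{-V(W)}$. The schedule is obtained by repeating each letter of $W$, in order, zero or more times.*

*Proof.* Give an atom length 1, a concatenation the sum of the lengths, and a link $[a\,W'\,b]$ a length $R$ times that of $W'$. To realize a link, cut its interval into $R$ equal parts and choose one uniformly. Realize $W'$ on that part, use $a$ on the earlier parts, and use $b$ on the later parts. Make these choices independently for all links. The claims about the length and the letters are immediate.

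Fix a trajectory $s$. Call a link *lucky* if its chosen part is the first of its parts in which $s$ visits $a$, or the last in which $s$ visits $b$. The interval of a link is determined by the choices at the links enclosing it. Reveal the choices one at a time, from the outside in. Each link is then lucky with conditional probability at most $2/R$. So any specified set of $V$ links is entirely lucky with probability at most $(2/R)^V$.

Suppose $s$ avoids the schedule, and consider a link that is not lucky. The trajectory does not visit $a$ in the earlier parts, because the searcher is there. It therefore does not visit $a$ in the chosen part either, since otherwise the link would be lucky. In the same way, it does not visit $b$ in the chosen part.

It follows that the position of $s$ at the time of each atom is a refuge, with the lucky links as the cover. Hence at least $V(W)$ links are lucky. A union bound over sets of $V(W)$ links completes the proof. ∎

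**Lemma 13.** *For all integers $N,r\ge1$ there is a constant $c$ with the following property. For every integer $R\ge2$ there is a family $\mathcal F$ of trajectories of length $R^r$, with*
$$|\mathcal F|\le c\,R^{N^3+rN/\kappa_K},$$
*such that every schedule of that length with at most $N$ switches is avoided by some member of $\mathcal F$.*

*Proof.* Divide the time interval recursively into $R$ equal children, down to length 1. Fix a schedule. An interval *contains* a switch if it includes the times on both sides of the switch. Call an interval

- *pure* if it contains no switch;
- *simple* if it is not pure and one child contains all its switches;
- *compound* otherwise.

A compound interval is the smallest interval containing some one switch or some pair of switches. Hence there are at most $N^2$ compound intervals.

*The pattern.* Assign a pattern $W(I)$ to each interval $I$ as follows.

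- If $I$ is pure, $W(I)$ is the atom given by its action.
- If $I$ is simple, let $I'$ be its non-pure child, and let $a$ and $b$ be its first and last actions. Put $W(I)=a\,[a\,W(I')\,b]\,b$.
- If $I$ is compound, split it into its non-pure children and its maximal stretches of pure children with a common action. Concatenate, in order, the patterns of those children and one atom for each stretch.

The pattern $W$ of the whole interval has the same sequence of runs as the schedule. Thus $N(W)\le N$ and $r(W)\le r$. By (9), $W$ has a cover $\mathcal B$ with $|\mathcal B|\le rN/\kappa_K$. Fix a refuge for each atom.

*The trajectory.* We build it recursively.

- On a pure interval or stretch, stay at the refuge of its atom.
- On a compound interval, concatenate the trajectories of its pieces.
- On a simple interval whose link is in $\mathcal B$, follow the trajectory of $I'$ on $I'$. Before and after $I'$, stay at the refuges of the outer atoms $a$ and $b$, respectively.
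- On a simple interval whose link is not in $\mathcal B$, copy the trajectory of $I'$ into all $R$ children.

By induction, the trajectory on $I$ uses only refuges of atoms of $W(I)$, and it avoids the schedule. Only the last case needs comment. There, the refuges of the atoms in $W(I')$ differ from $a$ and $b$, while the schedule outside $I'$ uses only $a$ and $b$. In that case the trajectory does not depend on which child is $I'$.

*Counting.* The trajectory is determined by three pieces of data.

1. The shape of the recursion, the set $\mathcal B$ and the refuges. There are at most $rN$ non-pure intervals, each with at most $2N+1$ pieces. So the number of possibilities is bounded independently of $R$.
2. The position of $I'$ for each link in $\mathcal B$. This gives at most $R^{rN/\kappa_K}$ possibilities.
3. For each compound interval, the positions of its non-pure children and of the switches between its children. These are at most $N$ numbers in $\{1,\dots,R\}$ per interval, giving at most $R^{N^3}$ possibilities in all.

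Let $\mathcal F$ be the set of all trajectories obtained in this way. ∎

*Achievability in Theorem 7.* Consider any model in which $\mathcal S_i$ is a singleton. By (I) and compactness, there are $\varepsilon>0$ and a finite list of pairs $(a,F)$, with $a$ an action and $F$ an event, such that the following holds. For every $j\ne i$ and $\nu\in\mathcal P(\mathcal S_j)$, some listed pair has
$$q_j^{a,\nu}(F)\ge q_i^a(F)+2\varepsilon .$$

Group time into slots of $u=\lceil\log^2g\rceil$ observations, with one action per slot. A slot with action $a$ raises an *alarm* if, for some listed $(a,F)$, the frequency of $F$ in the slot is at least $q_i^a(F)+\varepsilon$. By Hoeffding's inequality, an alarm has probability $O(e^{-2\varepsilon^2u})$ under $H_i$.

Under $H_j$, let $\nu$ be the empirical distribution of a slot's states, and call the action of a corresponding listed pair the *location* of the slot. If that action is used, the alarm fails with probability at most $e^{-2\varepsilon^2u}$. These locations form a fixed trajectory, indexed by slots.

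Fix a pattern with parameters $r,N,V$, where $V>0$. Run the schedule of Lemma 12 over slots, with
$$R=\big\lfloor(g/\log^3g)^{1/r}\big\rfloor .$$
One run takes $o(g)$ observations. Under $H_i$ it raises no alarm with probability $1-o(1)$. Under any alternative and any state sequence, it raises no alarm with probability at most
$$z=cR^{-V}+e^{-2\varepsilon^2u}.$$
Therefore
$$f=\log\Big(\frac12+\frac{\mathbf 1\{\text{no alarm}\}}{2z}\Big)$$
is a score against every alternative, and $E_i[f]\ge(1-o(1))(V/r)\log g$.

Concatenate $n$ independent runs, alternating between the pattern and its mirror image, which has the same parameters. The sum of the scores is again a score, and there are at most $nN$ switches. Lemma 10 now bounds $D_i^{(m)}$ from below along a sequence $m\to\infty$. By (5),
$$D_i(g)\ge(1-o(1))\,\frac V{rN}\cdot\frac{\log g}g .$$
Optimizing over patterns gives $\liminf_{g\to\infty}gD_i(g)/\log g\ge1/\kappa_K$.

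*Converse for general models.* If $\underline D_i=0$, then (6) gives $gD_i(g)\,e^{gD_i(g)}\le(K-1)g$. Hence $gD_i(g)\le(1+o(1))\log g$.

*Converse for the search problem.* Fix $N$ and $r$. Put $R=\lceil(Ng)^{1/r}\rceil$ and $T=R^r\ge Ng$, and take $\mathcal F$ from Lemma 13. Let $\nu$ be the law of a concatenation of independent segments. Each segment is a uniform member of $\mathcal F$, truncated to an independent uniform length in $\{1,\dots,T\}$.

Cut any schedule $a^m$ greedily into pieces of length at most $T$ with at most $N$ switches. Every piece but the last has length $T$ or exactly $N$ switches. So there are at most $C_m/(Ng)+1$ pieces.

Extend each piece to length $T$ by repeating its last action. It is then avoided by some member of $\mathcal F$. Hence
$$-\log\nu(s\text{ avoids } a^m)\le\Big(\frac{C_m}{Ng}+1\Big)\log(T|\mathcal F|).$$
By (10), the expectation of the right side bounds $D(P_1^\sigma\Vert P^\sigma_{2,\nu})$ for every plan, adaptive or not. Letting $m\to\infty$ gives $D_1(g)\le\log(T|\mathcal F|)/(Ng)$. Thus
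$$\limsup_{g\to\infty}\frac{gD_1(g)}{\log g}\le\frac1N+\frac{N^2}r+\frac1{\kappa_K}.$$
Let $r\to\infty$, and then $N\to\infty$. ∎

### F. Proof of Proposition 9

Assume $J_1(\pi_\alpha)<\infty$. The redraws cut time into epochs, with i.i.d. geometric$(\eta)$ lengths $\ell_1,\ell_2,\dots$ and i.i.d. uniform actions $b_1,b_2,\dots$. Let $n^*$ be the number of epochs begun before stopping. The event $\{n^*\ge l\}$ depends only on the history before epoch $l$. Hence
$$J_1(\pi_\alpha)\ge g\,(1-1/K)\,(E_1[n^*]-1). \tag{16}$$

Let the target follow an independent sluggish chain with the same $\eta$, started uniformly at time 0. Put $b_0=b_1$. Since $K\ge3$, we can choose $v_l\notin\{b_{l-1},b_l\}$ for each $l$. The target avoids the searcher if it starts at $v_1$ and, in each epoch $l\le n^*$, redraws exactly once, to $v_{l+1}$. Given the searcher's epochs, this has probability
$$G=\frac1K\prod_{l\le n^*}\frac{\ell_l\,\eta\,(1-\eta)^{\ell_l-1}}K .$$

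Since $P(\eta\ell_l\le x)\le x$, we have $E[-\log(\eta\ell_l)]\le1$. Also,
$$E\big[-\log(1-\eta)^{\ell_l-1}\big]=\frac{1-\eta}\eta\log\frac1{1-\eta}\le1,$$
where the expression is 0 at $\eta=1$. Wald's identity gives
$$E_1[-\log G]\le\log K+(2+\log K)\,E_1[n^*].$$
By (10) and Lemma 11, the left side is at least $(1-\alpha)\log\frac{1-\alpha}\alpha$. Combining this with (16) proves the proposition. ∎
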